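# The Price of Coarsening Negative Controls for Categorical Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative control exposure $Z$ and a negative control outcome $W$ can identify causal effects under a categorical unmeasured confounder $U$. The multiply robust estimator of Shi, Miao, Nelson and Tchetgen Tchetgen needs both controls to have exactly $|U|$ levels, so those authors propose merging surplus levels. We determine how much precision this can cost, relative to the best doubly robust estimating function for the unmerged data.

Suppose first that levels are merged optimally within each covariate stratum and treatment arm. If $W$ does not predict the mean potential outcome given all confounders, the variance for a counterfactual mean grows by a factor of at most $(|Z|-|U|+1)(|W|-|U|+1)$, and this constant is exact. For bounded, noisy outcomes, with overlap and strength of the controls at least $\sigma$, each factor is capped at order $\log(1/\sigma)$. This order is sharp for small $\sigma$.

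If one merging must serve all covariate values, the rate of convergence itself can be lost. We construct a model in which every reduction of a control to $|U|$ levels forces error of order at least $n^{-1/3}$, and every reduction to $|U|+1$ levels forces order at least $\sqrt{\log n/n}$. Under the same regularity conditions, almost every randomized reduction to $|U|+2$ levels keeps the variance finite.

## 1 Introduction

Negative controls allow an investigator to correct for a confounder that was never recorded. In healthcare databases they are often built from diagnosis codes and have many levels, while the confounder they stand in for may have only a few. The analyst must then decide what to do with the surplus.

Kuroki and Pearl (2014) and Miao et al. (2018) identify causal effects by inverting a square matrix of conditional probabilities, coarsening the controls where necessary. Shi et al. (2020) prove identification whenever $|Z|,|W|\ge|U|$ and a rank condition holds, and they advise collecting controls with many levels. Their multiply robust estimator is built for the square case. For larger controls they suggest coarsening, and combining several coarsenings by the generalized method of moments (GMM). Later work uses bridge functions, which need not be unique (Cui et al., 2024; Kallus et al., 2021; Zhang et al., 2023), or learns the latent mixture (Saha et al., 2026).

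These results do not quantify the cost of coarsening. Ou and Nabi (2026) and Kurbucz (2026) study distortion caused by discretization. Here, by contrast, a coarsening that preserves rank causes no bias, and the question concerns variance. The closest results we know concern quantizing an observation of a binary hypothesis, where a logarithmic loss of information is both attainable and unavoidable (Bhatt et al., 2021; Pensia et al., 2024). Our problem adds $|U|$ equations that must still hold exactly after quantization, a second control, and covariates.

In this paper we give upper and lower bounds for two ways of coarsening.

* **Separately in each stratum.** Under a mean independence condition, we find the exact worst-case variance ratio for a counterfactual mean and the order of the gain from GMM. With bounded likelihood ratios for $W$, the bound extends to the average treatment effect (ATE). Under quantitative regularity conditions, we obtain a sharp logarithmic bound that is free of $|U|$, $|Z|$ and $|W|$.
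* **Once for all strata.** Under those regularity conditions, and allowing randomization, two spare levels are necessary in the worst case and sufficient for finite variance. The square case falls on the wrong side of this threshold.

Section 2 introduces the model and the variance criterion. Sections 3 and 4 treat the two kinds of coarsening, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Identification and coarsening

We observe independent copies of $(Y,A,Z,W,X)$, where $A$ is a binary treatment and $X$ denotes measured covariates. Let $k=|U|\ge2$. The targets are $\psi_a=E[Y(a)]$ and the ATE $\Delta=\psi_1-\psi_0$. Potential outcomes have finite variance. Throughout we impose the four assumptions of Shi et al. (2020).

**Assumption 1.** $Z$ has no direct effect on $Y$, and neither $A$ nor $Z$ affects $W$.

**Assumption 2.** $(Z,A)$ is independent of $(Y(a),W)$ given $(U,X)$.

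**Assumption 3.** $Y=Y(A)$, and every value of $(A,Z)$ has positive probability given $X$.

**Assumption 4.** The matrices $P(\mathbf W\mid\mathbf U,x)$ and $P(\mathbf U\mid\mathbf Z,a,x)$ have rank $k$ for all $a,x$.

### 2.1 Estimating functions

Fix an arm $a$. Suppressing $x$, write
$$\pi_u=P(U=u\mid x),\qquad p_u=P(A=a\mid u,x),\qquad g_u=E[Y(a)\mid u,x].$$
A pair of *bridge functions* $h(W,X)$ and $q(Z,X)$ solves
$$E[h\mid u,x]=g_u,\qquad E[q\mid u,A=a,x]=1/p_u .$$
Solutions exist by Assumption 4. Each pair gives the doubly robust estimating function (Cui et al., 2024)
$$\phi_a(q,h)=1(A=a)\,q\,(Y-h)+h-\psi_a .$$
When $|Z|=|W|=k$, the pair is unique and $\phi_a$ is the efficient influence function in the nonparametric model. The difference $\phi_1-\phi_0$ is then the function on which the multiply robust estimator is based.

Our benchmark is
$$V_a=\inf_{q,h}\operatorname{Var}\phi_a(q,h).$$
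With surplus levels, $V_a$ need not be the efficiency bound, because the rank of the model imposes further restrictions on the observed law. Whenever we divide by a benchmark variance, we assume it is positive and finite.

### 2.2 Coarsened controls

For either control, let $P_1,\dots,P_k$ be its distributions given $U=1,\dots,k$ and $X=x$, and also given $A=a$ in the case of $Z$. Write $P_uf$ and $\operatorname{Var}_uf$ for means and variances. A partition of the levels is *admissible* if $P_1,\dots,P_k$ remain linearly independent after each block is merged.

A *stratified coarsening* for arm $a$ chooses admissible partitions of both controls at each $x$. For $k\le r_Z\le|Z|$ and $k\le r_W\le|W|$, let $V_a(r_Z,r_W)$ be the infimum of $\operatorname{Var}\phi_a$ over stratified coarsenings with $r_Z$ and $r_W$ blocks, and over bridge functions constant on those blocks. Thus $V_a(k,k)$ is the best nonparametric efficiency bound obtainable by reducing to the square case.

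## 3 Coarsening within covariate strata

### 3.1 The exact worst case

**Assumption 5.** $E[Y(a)\mid W,U,X]=E[Y(a)\mid U,X]$.

This holds, for instance, when $W$ is a nondifferential surrogate of $U$, as in Figure 2(c) of Shi et al. (2020). It is a condition on the true law, and the estimating functions do not use it.

**Theorem 1.** *Fix $k$, $|Z|$, $|W|$, $r_Z$ and $r_W$. Over laws satisfying Assumptions 1–5,*
$$\sup\frac{V_a(r_Z,r_W)}{V_a}=F(r_Z,r_W):=\frac{|Z|-k+1}{r_Z-k+1}\cdot\frac{|W|-k+1}{r_W-k+1}.$$
*The supremum is approached by laws without covariates.*

For example, take a binary confounder and two controls with ten levels each. Even the best dichotomization can multiply the variance by a factor arbitrarily close to $81$, and it never does worse.

The upper bound rests on the following lemma. Its proof is an algorithm that merges two levels at a time.

**Lemma 1.** *Let $P_1,\dots,P_k$ be linearly independent distributions on $m$ levels. For functions with values in a Euclidean space, let*
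$$\mathcal E(f)=\sum_{i<j}K_{ij}\|f(i)-f(j)\|^2,\qquad K_{ij}>0.$$
*Let $f^*$ minimize $\mathcal E$ among functions with prescribed means $P_1f,\dots,P_kf$. For $k\le r\le m$, there is a random admissible partition into $r$ blocks and a random $f'$, constant on its blocks and having the prescribed means, such that*
$$Ef'=f^*,\qquad E\,\mathcal E(f')\le\frac{m-k+1}{r-k+1}\,\mathcal E(f^*).$$

The sampling argument is that of volume-sampled least squares (Dereziński and Warmuth, 2018), and the same ratio occurs in column selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013). We apply the argument to *pairs of levels*, so that each sampled equation becomes a merge.

**Remark 1.** Assumption 5 cannot simply be dropped. Let $k=2$ and $Y(a)=W\in\{-1,0,1\}$, with every level possible in both classes. Taking $h=W$ gives $V_a\le1$. Every dichotomization leaves $Y(a)-h$ with positive conditional variance. By (1) below, $V_a(2,2)$ diverges if $p_1\ne p_2$ and a binary $Z$ becomes uninformative.

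### 3.2 Combining coarsenings

Take $J$ stratified coarsenings to the square case, with estimating functions $\phi_a^{(1)},\dots,\phi_a^{(J)}$. Optimally weighted GMM corresponds to the combination $\sum_j\omega_j\phi_a^{(j)}$ of least variance, subject to $\sum_j\omega_j=1$. Let $V_a^{(J)}$ be the infimum of this variance over the weights and the coarsenings.

**Theorem 2.** *Let $F=F(k,k)$ and $1\le J\le F$. Over laws satisfying Assumptions 1–5,*
$$F/J\ \le\ \sup V_a^{(J)}/V_a\ \le\ 8F/J.$$

Hence, in the worst case, order $F$ coarsenings are necessary and sufficient to come within a constant factor of the benchmark.

### 3.3 The average treatment effect

Define $V_\Delta$ and $V_\Delta(r_Z,r_W)$ in the same way from $\phi_1-\phi_0$, allowing each arm its own coarsening.

**Theorem 3.** *Let $1<\Lambda<\infty$. Consider laws that satisfy Assumptions 1–5 in both arms and have $P(w\mid u,x)\le\Lambda P(w\mid u',x)$ for all $w,u,u',x$. Over these laws,*
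$$F(r_Z,r_W)\ \le\ \sup V_\Delta(r_Z,r_W)/V_\Delta\ \le\ \Lambda F(r_Z,r_W).$$
*Without the likelihood ratio condition, $\sup V_\Delta(2,2)/V_\Delta=\infty$ already for $|U|=|Z|=2$ and $|W|=3$.*

The last statement arises because noise in the two outcome bridges can cancel, and merging can destroy that cancellation.

### 3.4 Controls with many levels

The extremal laws in Theorem 1 have very weak controls. If their strength is bounded below, the cost stops growing with the number of levels. We now replace Assumption 5 by the following condition.

**Assumption 6.** For constants $\sigma>0$ and $0<v\le3/4$, and for all $x$:

1. $|Y(a)|\le1$ and $\operatorname{Var}\{Y(a)\mid W,U,X\}\ge v$.
2. Every value of $(U,A)$ has probability at least $\sigma$ given $x$.
3. For each control, every vector in $[-1,1]^k$ equals $(P_1f,\dots,P_kf)$ for some $f$ with $|f|\le1/\sigma$.

**Theorem 4.** *Let*
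$$G(m,r)=\max\left\{1,\ \frac{\min\{m-k+1,\ \log(1/\sigma)\}}{r-k+1}\right\}.$$
*Under Assumptions 1–4 and 6,*
$$V_a(r_Z,r_W)\le C_v\,G(|Z|,r_Z)\,G(|W|,r_W)\,V_a,$$
*where $C_v$ depends only on $v$. If $\sigma\le1/(2000k)$, some such law satisfies the reverse inequality with an absolute positive constant in place of $C_v$.*

Reduction to the square case therefore costs at most order $\log^2(1/\sigma)$, however large $|U|$, $|Z|$ and $|W|$ are. Keeping order $\log(1/\sigma)$ spare levels makes the cost bounded.

## 4 A common coarsening for all strata

In practice a control is usually recoded once, without reference to $X$. This can be much more costly.

**Example.** Let $U\in\{1,2\}$ be uniform and let $X$ be independent and uniform on $[0,2\pi)$. Given $(U,X)$, let $A$, $Z$, $W$ and $Y(a)$ be independent. Take $A$, $W$ and $Y(a)$ binary, with success probabilities in $(0,1)$ that differ between the classes and do not depend on $X$. Let
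$$P(Z=z\mid u,x)=\tfrac13+\tfrac16(-1)^u\cos(x-2\pi z/3),\qquad z=0,1,2.$$
Assumption 6 holds for some $\sigma$ and $v$, so $V_a<\infty$.

Now separate level $z$ from the other two. The two values of the resulting bridge $q$ differ by a nonzero multiple of $1/\cos(x-2\pi z/3)$. The three dichotomizations have distinct poles, which cannot cancel. By (1) below, each of their estimating functions has infinite variance, and so does every GMM combination.

One might hope to avoid this by randomizing. A *randomized common coarsening* is a stochastic matrix $C$ with $r$ columns. Each unit at level $i$ independently receives a label drawn from row $i$, whatever its covariates. Ordinary coarsenings are the matrices with entries in $\{0,1\}$.

**Theorem 5.**

*(i) Suppose Assumptions 1–4 and 6 hold. For Lebesgue-almost every pair of randomized common coarsenings with at least $k+2$ labels each, the coarsened data admit bridge functions with $\operatorname{Var}\phi_a<\infty$.*

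*(ii) Let $r\in\{k,k+1\}$ and $|Z|=|W|=m>r$. There is a family $\mathcal Q$ of laws with the following properties. Its members have $Y(0)=0$ and satisfy Assumptions 1–4, and also Assumption 6 for $a=1$ with common constants. A stratified coarsening to $k$ levels permits estimation of $\Delta$ with mean squared error $O(1/n)$, uniformly on $\mathcal Q$. But if either control is replaced by any randomized common coarsening with $r$ labels, every estimator based on the resulting data satisfies*
$$\sup_{\mathcal Q}E|\hat\Delta-\Delta|\ \ge\ c\begin{cases}n^{-1/3},&r=k,\\ \sqrt{\log n/n},&r=k+1,\end{cases}$$
*for all large $n$, where $c>0$ depends only on $m$ and $k$.*

As in the nonparametric model of Shi et al. (2020), the family $\mathcal Q$ imposes no smoothness in $X$. The number two comes from the local integrability of $\|y\|^{-2}$ in dimension three and higher. The same fact governs moments of instrumental variable estimators (Kinal, 1980) and oversampling in randomized linear algebra (Halko et al., 2011). The slow rates resemble those caused by limited overlap (Khan and Tamer, 2010), although here the recoding alone creates them.

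**Remark 2.** Randomization is needed in (i). Let $k=2$ and let $X$ index pairs of levels. In each stratum, let $U$ affect only the relative frequency of the indexed pair. Any deterministic merge then violates Assumption 4 in some stratum.

## 5 Final remarks

Under Assumption 6, reducing negative controls to $|U|$ levels has a logarithmic cost per control for a counterfactual mean, provided the reduction can follow the covariates. A reduction fixed across covariates can rule out root-$n$ estimation by any method. This argues for multiply robust estimators that either retain spare levels or let the partition vary with $X$.

The partitions in Section 3 depend on the unknown law. The lower bounds therefore apply to every fixed choice of partition, while the upper bounds describe the best choice. Learning that choice with continuous covariates remains open, as does the exact dependence on $\Lambda$ in Theorem 3.

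# Supplementary material

## S.1 Proof of Lemma 1

Suppose $d=m-k\ge1$. The scalar functions $\nu$ with $P_u\nu=0$ for all $u$ form a space of dimension $d$. This space contains no nonzero constant, so $\mathcal E$ is positive definite on it. Choose an $\mathcal E$-orthonormal basis $\nu_1,\dots,\nu_d$.

For a pair $e=(i,j)$, put
$$\alpha_e=\sqrt{K_{ij}}\,\{\nu_l(i)-\nu_l(j)\}_{l=1}^d,\qquad \beta_e=\sqrt{K_{ij}}\,\{f^*(i)-f^*(j)\}.$$
Then $\sum_e\|\alpha_e\|^2=d$ and $\sum_e\|\beta_e\|^2=\mathcal E(f^*)$. Optimality of $f^*$ gives $\sum_e\alpha_{el}\beta_e=0$ for each $l$. Hence
$$\mathcal E\Big(f^*+\sum_l\theta_l\nu_l\Big)=\mathcal E(f^*)+\sum_l\|\theta_l\|^2 .$$

If $\alpha_e\ne0$, the minimizer under the additional constraint $f(i)=f(j)$ is
$$f_e=f^*-\frac{\beta_e}{\|\alpha_e\|^2}\sum_l\alpha_{el}\nu_l,\qquad \mathcal E(f_e)=\mathcal E(f^*)+\frac{\|\beta_e\|^2}{\|\alpha_e\|^2}.$$
This merge is admissible. Indeed, $\alpha_e\neq0$ allows any function to be made equal at $i$ and $j$ without changing its means, so every vector of means remains attainable.

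Draw $e$ with probability $\|\alpha_e\|^2/d$. The identities above give
$$Ef_e=f^*,\qquad E\,\mathcal E(f_e)\le\frac{d+1}{d}\,\mathcal E(f^*).$$
On the merged levels, $\mathcal E$ has the same form and $f_e$ is its constrained minimizer. Repeat for $d=m-k,\dots,r-k+1$. The factors telescope. ∎

We will also use the lemma with zero weights or a degenerate norm. Adding a small positive constant to the weights, or a small multiple of the identity to the matrix defining the norm, gives the required bounds up to an arbitrarily small additive error. This suffices because our variances are infima. The choices made at each $x$ involve finitely many algebraic operations and comparisons, so they can be made measurably.

## S.2 Upper bounds in Theorems 1 and 2

Write
$$\phi_a=Y(a)-\psi_a+\{1(A=a)q-1\}\{Y(a)-h\}.$$
Given $(U,X)$, the first factor in the product has mean zero and is independent of $(Y(a),W)$. Therefore
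$$\operatorname{Var}\phi_a=\operatorname{Var}Y(a)+E\,R(X),\qquad R=\sum_u\pi_us_ut_u, \tag{1}$$
where
$$s_u=\frac{1-p_u}{p_u}+p_u\operatorname{Var}_uq,\qquad t_u=E[\{Y(a)-h\}^2\mid u,x].$$
Under Assumption 5, $t_u=\operatorname{Var}\{Y(a)\mid u,x\}+\operatorname{Var}_uh$. Also,
$$\operatorname{Var}_uf=\sum_{i<j}P_u(i)P_u(j)\{f(i)-f(j)\}^2 .$$
Thus, with either bridge fixed, $R$ is a nonnegative constant plus a form $\mathcal E$ in the other bridge.

At each $x$, apply Lemma 1 to $q$ and choose a realization that does at least as well as the expectation. With this new $q$ fixed, do the same for $h$. This multiplies $R$ by at most $F(r_Z,r_W)$, which proves the upper bound in Theorem 1.

For Theorem 2, let
$$N_Z=|Z|-k+1,\quad N_W=|W|-k+1,\quad J_Z=\min(J,N_Z),\quad J_W=\lfloor J/J_Z\rfloor.$$
Then $J_W\le N_W$ and $J/2\le J_ZJ_W\le J$. Average $J_Z$ independent draws of $q$ from Lemma 1 with $r=k$. Since the draws have the minimizer as their mean, some such average $\bar q$ multiplies $R$ by at most
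$$1+(N_Z-1)/J_Z\le2N_Z/J_Z.$$
With $\bar q$ fixed, obtain $\bar h$ from $J_W$ draws in the same way. The function $\phi_a$ is affine in each bridge, so $\phi_a(\bar q,\bar h)$ is an average over $J_ZJ_W$ square coarsenings. The total factor is at most $4F/(J_ZJ_W)\le8F/J$. ∎

## S.3 Lower bounds in Theorems 1, 2 and 4

The construction spreads information evenly over levels with geometrically decreasing probabilities. This device is familiar from the two-hypothesis results cited in Section 1.

**One control.** Let $N=m-k+1$, and choose
$$1\le\ell\le N,\qquad 0<\rho\le1/16,\qquad 0<\epsilon\le\rho^{1+\ell/2}.$$
Label the $m$ levels $0,1,\dots,N,j_3,\dots,j_k$. Define a distribution $b$ by $b_j=\rho^j$ for $1\le j\le N$ and $b_{j_u}=\rho/k$. The remaining mass is $b_0\ge1-3\rho$. With $e_j$ denoting a point mass, set
$$P_1,P_2=b\pm\epsilon\sum_{j=1}^{\ell}\sqrt{b_j}\,(e_j-e_0),\qquad P_u=b+\frac{\rho^2}{k}(e_{j_u}-e_0)\quad(u\ge3).$$
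These distributions are linearly independent and lie between $(1-\rho)b$ and $(1+\rho)b$.

For a function $f$, put $\xi_j=\sqrt{b_j}\{f(j)-f(0)\}$ for $j\ne0$. Its variance under $b$ is $\|\xi\|^2-(\sum_j\sqrt{b_j}\xi_j)^2$, which lies between $b_0\|\xi\|^2$ and $\|\xi\|^2$. Hence
$$(1-\rho)(1-3\rho)\|\xi\|^2\le\operatorname{Var}_uf\le(1+\rho)\|\xi\|^2 .$$
The means of $f$ equal $(1,-1,0,\dots,0)$ exactly when
$$bf=0,\qquad \sum_{j=1}^{\ell}\xi_j=1/\epsilon,\qquad f(j_u)=f(0)\quad(u\ge3). \tag{2}$$
Take $\xi_1=\dots=\xi_\ell=1/(\ell\epsilon)$ and all other coordinates zero, and center $f$. This gives a solution with
$$\operatorname{Var}_uf\le\frac{1+\rho}{\ell\epsilon^2}\quad\text{for all }u. \tag{3}$$

Now let $f$ solve (2) and be constant on an admissible partition with $r$ blocks. The levels $0,j_3,\dots,j_k$ lie in distinct blocks. Otherwise, after merging, some $P_u$ with $u\ge3$ would equal another such distribution or $(P_1+P_2)/2$.

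The vector $\xi$ vanishes on those $k-1$ blocks. In each of the other $r-k+1$ blocks, the sum of the $|\xi_j|$ is at most $(1-\sqrt\rho)^{-1}$ times its largest term. By Cauchy–Schwarz,
$$1/\epsilon\le\sqrt{r-k+1}\,\|\xi\|/(1-\sqrt\rho).$$
Consequently,
$$\operatorname{Var}_uf\ge\frac{(1-\rho)(1-3\rho)(1-\sqrt\rho)^2}{(r-k+1)\epsilon^2}\quad\text{for all }u. \tag{4}$$

**The causal model.** Take $a=1$, no covariates, $U$ uniform and $Y(0)=0$. Given $U$, let $A$, $Z$, $W$ and $Y(1)\in\{-1,1\}$ be independent, with
$$(1/p_u)_u=(4,2,3,\dots,3),\qquad (g_u)_u=(\tfrac12,-\tfrac12,0,\dots,0).$$
Give the controls the distributions above, with parameters $(\ell_Z,\rho_Z)$ and $(\ell_W,\rho_W)$ and a common $\epsilon$. Assumptions 1–5 hold. The bridge equations say that $q-3$ and $2h$ solve (2). Write $\bar p=P(A=1)$.

**Theorem 1.** Take $\ell_Z=N_Z$ and $\ell_W=N_W$, and let $\rho_Z,\rho_W,\epsilon\to0$. By (1), (3) and (4),
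$$V_1\le\frac{\bar p+o(1)}{4N_ZN_W\epsilon^4},\qquad V_1(r_Z,r_W)\ge\frac{\bar p-o(1)}{4(r_Z-k+1)(r_W-k+1)\epsilon^4}. \tag{5}$$
The second bound uses only the term $\sum_u\pi_up_u\operatorname{Var}_uq\operatorname{Var}_uh$. Dividing gives the result. ∎

**Theorem 2.** In the same model take $\rho_Z=\rho$ and $\rho_W=\rho^{N_Z}$. Let $\xi^{(j)}$ and $\zeta^{(j)}$ be the vectors associated with $q^{(j)}-3$ and $2h^{(j)}$ in the $j$th coarsening. Put
$$\Xi=\sum_j\omega_j\,\xi^{(j)}\otimes\zeta^{(j)}.$$
By (2), the entries of $\Xi$ sum to $\epsilon^{-2}$.

Given $U=u$ and $A=1$, the regression of $\sum_j\omega_j\phi_1^{(j)}$ on $(Z,W)$ is $-T$ plus an additive function of $Z$ and $W$, where $T=\sum_j\omega_jq^{(j)}h^{(j)}$. The conditional variance is therefore at least the squared distance from $T$ to the additive functions.

Under the product of the two base distributions, this squared distance is the tensor product of their variance forms, evaluated at $T$. The conditional law of $(Z,W)$ is at least $(1-\rho)^2$ times that product. Thus, uniformly in the weights,
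$$\operatorname{Var}\sum_j\omega_j\phi_1^{(j)}\ge\{\bar p-o(1)\}\|\Xi\|^2/4 .$$

When $r=k$, each $\xi^{(j)}$ and $\zeta^{(j)}$ is supported on one block. Hence $\Xi\in D\mathcal S$, where $\mathcal S$ is spanned by at most $J$ zero–one arrays and $D$ multiplies entry $(i,l)$ by $\rho^{(i+N_Zl)/2}$. These exponents are distinct for $1\le i\le N_Z$ and $1\le l\le N_W$.

Order the coordinates by exponent and take an echelon basis of $\mathcal S$. After multiplication by $D$ and normalization, the basis vectors converge to distinct coordinate vectors as $\rho\to0$. There are finitely many possible $\mathcal S$, so $\|\Xi\|_1\le\{\sqrt J+o(1)\}\|\Xi\|$ uniformly. It follows that
$$V_1^{(J)}\ge\frac{\bar p-o(1)}{4J\epsilon^4}.$$
Comparison with (5) gives the lower bound $F/J$. ∎

**Theorem 4.** For both controls take
$$\rho=1/16,\qquad \epsilon=12\sigma,\qquad \ell=\min\{N,\lfloor\log_4(1/\epsilon)\rfloor-2\}.$$
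For $\sigma\le1/(2000k)$ these parameters are allowed, and $\ell$ is within absolute constant factors of $\min\{N,\log(1/\sigma)\}$.

The first two parts of Assumption 6 hold because the conditional variance of $Y(1)$ is at least $3/4$ and each value of $(U,A)$ has probability at least $1/(4k)$. For the third, any means in $[-1,1]^k$ are attained by
$$f=c_0+c_11_{\{1\}}+\sum_{u\ge3}c_u1_{\{j_u\}},\qquad |c_1|\le4/\epsilon,\quad |c_u|\le512k.$$
Both bounds are at most $1/(3\sigma)$. Since $|bf|\le1$, we obtain $|f|\le1+2/(3\sigma)\le1/\sigma$.

Because $\ell\epsilon^2\le1$, equations (1), (3) and (4) give
$$\frac{V_1(r_Z,r_W)}{V_1}\ge c\,\frac{\ell_Z\ell_W}{\min(\ell_Z,r_Z-k+1)\min(\ell_W,r_W-k+1)}.$$
Here (4) remains valid with $\ell$ in place of $r-k+1$, since (2) implies $\|\xi\|^2\ge1/(\ell\epsilon^2)$. This is the required bound. ∎

## S.4 Proof of Theorem 3

In this section the subscripts $0,1$ on $q$, $h$ and $g$ denote the arm. Put $h=(h_0,h_1)^\top$, $g=(g_0,g_1)^\top$ and $B=\big((1-A)q_0-1,\ 1-Aq_1\big)^\top$. Then
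$$\phi_1-\phi_0=(g_1-g_0-\Delta)+(2A-1)q_A(Y-g_A)+B^\top(h-g).$$
The three terms are uncorrelated by Assumptions 2 and 5. Only the last involves $h$.

**Merging $W$.** Fix $x$ and let $\mu(w)=\min_uP_u(w)$. Define
$$Q(f)=\min_c\sum_w\mu(w)\{f(w)-c\}^2.$$
Then $Q(f)\le\operatorname{Var}_uf\le\Lambda Q(f)$. The conditional second moment of the last term therefore lies between $\mathcal E(h)$ and $\Lambda\mathcal E(h)$, where $\mathcal E(h)=E[Q(B^\top h)\mid x]$. This has the form in Lemma 1, with weights $\mu(i)\mu(j)/\sum_w\mu(w)$ and the norm defined by $E[BB^\top\mid x]$. Merging $W$ thus multiplies the variance by at most $\Lambda(|W|-k+1)/(r_W-k+1)$.

**Merging $Z$.** Fix the new $h$ and condition on $(U,X,A,W,Y)$. The variance equals a nonnegative quantity that does not depend on the choice of $q_0,q_1$, plus
$$E\big[\operatorname{Var}(q_A\mid U,A,X)\,(Y-h_A)^2\big]. \tag{6}$$
Applying Lemma 1 in each arm gives the remaining factor.

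**Lower bound.** The laws used for (5) have likelihood ratios tending to one. Taking $h_0=0$ gives $V_\Delta\le V_1$. The treated-arm part of (6) is at least the term used for the lower bound in (5). Hence the supremum is at least $F(r_Z,r_W)$.

**Unboundedness.** Let $U\in\{1,2\}$ be uniform, $Z=U$ and $p_u=P(A=1\mid u)=u/3$. Independently, let $W=U$ with probability $\kappa$ and $W=0$ otherwise. Take the outcomes of Section S.3. For any constants $c_0,c_1$, outcome bridges are given by
$$h_a(0)=c_a,\qquad h_a(u)=c_a+\{g_a(u)-c_a\}/\kappa .$$
Given $U=u$ and $A$, the variable $B^\top h$ is a nonzero multiple of $(1-p_u)h_1+p_uh_0$. It is conditionally constant if
$$(1-p_u)\{g_1(u)-c_1\}+p_u\{g_0(u)-c_0\}=0,\qquad u=1,2.$$
Since $p_1\neq p_2$, this system has a solution. Thus $V_\Delta$ stays bounded as $\kappa\to0$.

An admissible dichotomization isolates level $u=1$ or $u=2$. It forces $h_0=0$ and $\operatorname{Var}_uh_1=(1-\kappa)/\kappa$. Hence $V_\Delta(2,2)\to\infty$. ∎

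## S.5 Upper bound in Theorem 4

We first reduce to $k+O(\log(1/\sigma))$ levels at constant cost. The rounding uses a standard extreme-point argument, as in Beck and Fiala (1981).

**Lemma 2.** *Suppose part 3 of Assumption 6 holds with $\sigma\le1/4$, and $P_uf^2\le\sigma^{-K}$ for all $u$, where $K\ge1$. There is an admissible partition with at most $k+CK\log(1/\sigma)$ blocks, for an absolute constant $C$, and a function $f'$ constant on its blocks, such that*
$$P_uf'=P_uf\ \text{ for all }u,\qquad |f'|\le2|f|+2\sigma.$$

*Proof.* Clip $f$ at $\pm T$, where $T=\sigma^{-K-2}$. Each mean changes by at most $P_uf^2/T\le\sigma^2$. Restore the means by adding a function bounded by $\sigma$. The result $f_1$ satisfies $|f_1|\le\min(|f|,T)+\sigma$.

Use the grid $\{0,\pm\sigma,\pm2\sigma,\dots,\pm2^L\sigma\}$, with $L$ the least integer such that $2^L\sigma\ge2T$. At each level choose an interval between consecutive grid points that contains $f_1$. The functions that lie in these intervals and have the required means form a nonempty compact polytope. Let $f'$ be a vertex. It satisfies $|f'|\le\max(\sigma,2|f_1|)\le2|f|+2\sigma$.

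Consider the levels $i$ at which $f'$ is strictly inside its interval. Their vectors $(P_1(i),\dots,P_k(i))$ are linearly independent, since otherwise $f'$ could be perturbed in both directions within the polytope. Extend these levels to $k$ levels whose vectors form a basis, and make each of the $k$ a singleton block. Group the other levels by their grid value. The partition is admissible and has at most $k+2L+3$ blocks. ∎

Fix $x$, and note that $\sigma\le1/(2k)\le1/4$. Assumption 6 supplies bridges with $|h|\le\sigma^{-1}$ and $|q|\le\sigma^{-2}$, for which $R\le4\sigma^{-6}$. It therefore suffices to consider pairs with $R\le4\sigma^{-6}$.

We have $t_u\ge v$, $\pi_us_u\ge\sigma$ and $p_uP_u(q-1)^2\le s_u$. These imply
$$P_uh^2\le2+8\sigma^{-7},\qquad P_u(q-1)^2\le4\sigma^{-7}/v.$$
So Lemma 2 applies to $h$ and $q-1$, with $K$ depending only on $v$.

Next, $t_u\le2(1+\operatorname{Var}_uh)$ and $1+\operatorname{Var}_uh\le3+2t_u\le5t_u/v$. Hence $R$ is within factors depending only on $v$ of
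$$\tilde R=\sum_u\pi_us_u(1+\operatorname{Var}_uh).$$
Rounding multiplies each $s_u$ by at most $17$, because $p_uP_u(q-1)^2\le s_u$ and $\sigma^2\le s_u$. It multiplies each $1+\operatorname{Var}_uh$ by at most $10$, because $|g_u|\le1$.

If a rounded control has at most $r$ blocks, refine its partition to exactly $r$ blocks at no cost. Otherwise apply Lemma 1 to $\tilde R$, as in Section S.2. The cost for that control is at most $C_vG(m,r)$. Treating both controls and integrating over $x$ proves the bound. ∎

## S.6 Proof of Theorem 5

### Part (i)

Draw the rows of both stochastic matrices independently and uniformly from their simplices. Fix $x$ and one control, and let $M$ be the $k\times m$ matrix with rows $P_u$. Assumption 6 bounds its least singular value below by $\sigma/\sqrt m$. By Cauchy–Binet, some $k\times k$ minor is bounded away from zero, uniformly in $x$. Condition on the rows of $C$ outside that minor. A linear change of variables shows that $MC$ has a density on the product of $k$ simplices, bounded uniformly in $x$.

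Let $d_u$ be the distance from row $u$ of $MC$ to the linear span of the other rows. The pseudoinverse satisfies
$$\|(MC)^+\|_F^2=\sum_ud_u^{-2}.$$
Since the rows are probability vectors, the distance from row $u$ to the *affine* hull of the others is at most $(1+\sqrt r)d_u$. To see this, correct the coordinate sum of the nearest point in the span by adding a multiple of another row.

That hull has codimension at least $r-k+1\ge3$ in the hyperplane containing the simplex. The inverse squared distance to it is therefore integrable, uniformly over hulls. Thus $E_C\|(MC)^+\|_F^2$ is bounded uniformly in $x$.

Solve each bridge equation with its pseudoinverse. The right sides $g_u$ and $1/p_u$ are bounded, and $|\phi_a|\le(1+|q|)(1+|h|)$. Independence of the two matrices and Fubini's theorem give $E_C\operatorname{Var}\phi_a<\infty$. The variance is therefore finite for almost every pair. ∎

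### Part (ii)

**The base law.** Let $H\subset\mathbb R^m$ be the subspace of vectors with coordinate sum zero. Let $X$ be a uniformly random $m\times(k-1)$ matrix with orthonormal columns in $H$. Fix affinely independent $v_1,\dots,v_k\in\mathbb R^{k-1}$ with norms at most $1/(2m)$.

Let $U$ be uniform and independent of $X$, and let $Y(0)=0$. Given $(U,X)$, let $A$, $Z$, $W$ and $Y(1)\in\{-1,1\}$ be independent. Both controls have distribution $P_u=\mathbf 1/m+Xv_u$, whose entries are at least $1/(2m)$. Take $p_u\in[1/4,3/4]$ and $g_u\in[-1/2,1/2]$, each nonconstant in $u$ and free of $x$.

**The family.** Let $\beta(x)\in\mathbb R^k$ be any measurable function with $\sum_u\beta_u=0$ and $\|\beta\|\le c_0$. Put $\eta=\sum_u\beta_uv_u$. The map $\beta\mapsto\eta$ is a linear bijection onto $\mathbb R^{k-1}$. The family $\mathcal Q$ consists of two types of perturbation.

1. Add $yk\beta_u/(2mp_u)$ to $P(W=w,Y(1)=y\mid u,x)$. The only change in the observed law is that $P(A=1,z,w,y\mid x)$ increases by $y(x\eta)_z/(2m)$. The ATE increases by $E\sum_u\beta_u/p_u$.
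2. Add $\beta_u/m$ to $P(U=u,A=0,Z=z\mid x)$, keeping the law of $(W,Y(1))$ given $(U,X)$. The only change in the observed law is that $P(A=0,z,w\mid x)$ increases by $(x\eta)_w/m$. The ATE increases by $E\sum_u\beta_ug_u$.

The base probabilities and least singular values are bounded below uniformly in $x$. So all the stated assumptions hold when $c_0$ is small.

**Stratified coarsening.** By Theorem 1, the base law has a stratified coarsening to $k$ levels whose bridges $q,h$ give finite variance. Under type 1, $q$ remains a bridge, and under type 2, $h$ does. The sample mean of $Aq(Y-h)+h$ is therefore unbiased throughout $\mathcal Q$. Likelihood ratios to the base law are bounded, so its variance is uniformly $O(1/n)$.

**Common coarsening.** If $C$ is applied to $Z$, use type 1. If it is applied to $W$, use type 2. In either case the change in $\Delta$ is $E[\lambda^\top\eta(X)]$ for a fixed $\lambda\ne0$. Rotating coordinates in $\mathbb R^{k-1}$, we may take $\lambda$ along the first axis.

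The columns $C_j$ sum to $\mathbf 1$, so their projections on $H$ lie in a subspace $L\subset H$ of dimension $r-1$. Let $\Pi$ project onto $L$. Then
$$(C_j^\top x\eta)^2\le\|\Pi x\eta\|^2\,\mathbf 1^\top C_j.$$
Each affected cell with label $j$ has base probability at least a constant times $\mathbf 1^\top C_j$. The chi-square divergence for one coarsened observation is thus at most a constant times $E\|\Pi X\eta(X)\|^2$. Coarsening the other control can only reduce it.

Let $X_1,\dots,X_{k-1}$ be the columns of $X$. Let $\eta^*(X)$ minimize $\|\Pi X\eta\|$ subject to $\eta_1=1$, and call the minimum $D$. This is the length of the projection of $X_1$ onto
$$L\cap\{X_2,\dots,X_{k-1}\}^\perp,$$
a space that almost surely has dimension $r-k+1$. Given the other columns, $X_1$ is uniform on the unit sphere of a space of dimension $m-k+1$. Therefore $D$ is independent of those columns, and
$$D^2\sim\operatorname{Beta}\Big(\frac{r-k+1}{2},\frac{m-r}{2}\Big).$$
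In particular, the density of $D$ is of order $t^{r-k}$ for $0<t\le1/2$.

Let $\mathcal G$ be the event that $(\Pi X_2,\dots,\Pi X_{k-1})$ has least singular value at least $c_1$. For $k=2$, let it be the sure event. By rotation invariance we can choose $c_1>0$, independently of $C$, so that $P(\mathcal G)\ge1/2$. On $\mathcal G$ we have $\|\eta^*\|\le1+1/c_1$.

Take $\eta=\theta(D)1_{\mathcal G}\,\eta^*$, where
$$\theta(D)=\begin{cases}c_2\,1(D\le n^{-1/3}),&r=k,\\[2pt] c_2(n\log n)^{-1/2}D^{-2}\,1(n^{-1/4}\le D\le1/2),&r=k+1.\end{cases}$$
For small $c_2$, this defines a member of $\mathcal Q$. In both cases $nE[\theta(D)^2D^2]$ is at most a constant times $c_2^2$. The laws of the base and perturbed coarsened samples are then within total variation distance $1/2$.

Their ATEs differ by an amount of order $E\theta(D)$. This is of order $n^{-1/3}$ when $r=k$ and $\sqrt{\log n/n}$ when $r=k+1$. Le Cam's two-point inequality completes the proof. ∎
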